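# Adversarially Robust Optimization without Knowing the Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study adversarially robust Gaussian process (GP) optimization with an unknown kernel. In standard GP optimization, no algorithm attains the minimax cumulative regret for two different values of the Matérn smoothness $\nu$. We show that robustness largely removes this obstruction, although it leaves the minimax rates unchanged. Our algorithm, AuditOpt, is given no kernel, length-scale or norm bound. For Euclidean perturbations in dimension $p\le2$, it is minimax optimal up to logarithmic factors for all Matérn kernels at once. For $p\ge3$, it is optimal for all $\nu\le 3p/(p-2)$, which includes $\nu=\frac12,\frac32,\frac52$ in every dimension. This threshold is sharp, and we determine all the optimal trade-offs between regret exponents. We also obtain guarantees for other distance functions and for selection among arbitrary kernels.

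## 1 Introduction

Bogunovic, Scarlett, Jegelka and Cevher [1] introduced the problem of finding an input at which an unknown function stays high under every perturbation of size $\epsilon$. Their work and its successors [2, 3] show that, for fixed $\epsilon$, this problem has essentially the same minimax rates as standard GP optimization [4].

These guarantees require the kernel and a bound on the function's norm, neither of which is usually available. The experiments in [1], for example, fit the kernel hyperparameters to data and replace the theoretical confidence parameter by a constant. In the standard problem, ignorance of the kernel has an unavoidable cost: an algorithm that is optimal for one smoothness is polynomially suboptimal for every other [5, 6, 7].

The robust problem behaves differently. One low function value proves that every action within distance $\epsilon$ is poor, and this inference uses no smoothness. More generally, a claim that some region of actions is poor can be checked on a set of dimension $p-1$. An algorithm can therefore act on an estimate that has no error bars, provided that it checks the conclusions it draws.

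**Related work.** Cai and Scarlett [2] strengthened the lower bound of [1]. Ma, Chen and Scarlett [3] obtained near-optimal cumulative robust regret for a known kernel. Saday, Yıldırım and Tekin [8] allow an unknown perturbation budget, again with a known kernel.

For the non-robust problem, Locatelli and Carpentier [5] proved that adaptation to smoothness is impossible. Hadiji [6] found the optimal trade-offs in one dimension, and Liu and Singh [7] extended the impossibility to kernels. Model selection methods [9, 10] are subject to these lower bounds. Earlier results on optimal adaptation use extra information, such as the optimal value [5] or self-similarity [11]. We assume nothing of this kind.

We borrow several tools. Our estimator uses Lepski's rule [12] with interpolation nodes chosen as in [13]; see [14] for local polynomial methods in kernel bandits. Using fewer cells in longer phases comes from [6], and testing a tentative regret budget is related to [10]. One geometric step adapts Dudley's approximation of convex bodies [15], and our change-of-measure argument follows [5, 6]. That one-sided inference can be possible when two-sided inference is not goes back to Donoho [16].

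**Contributions.** We give an algorithm with a regret bound for every continuous function (Theorem 1). For Matérn kernels, we find all the regret exponents that one algorithm can attain simultaneously (Theorems 2 and 3). The main consequence is as follows.

| Problem | Smoothness values for which one algorithm can be minimax optimal |
|---|---|
| Standard, any $p$ | Only one at a time |
| Robust, $p\le2$ | All $\nu>0$ |
| Robust, $p\ge3$ | All $\nu\le3p/(p-2)$, and this endpoint is sharp |

Section 4 treats other distance functions and arbitrary lists of kernels.

## 2 Problem Setup

**Model.** Let $D=[0,1]^p$ and $\epsilon\in(0,\frac12)$, and let $f:D\to\mathbb R$ be continuous. The points to which an action $x\in D$ can be perturbed form the set
$$U(x)=\{z\in D:\|z-x\|_2\le\epsilon\}.$$
We use the protocol of the StableOpt algorithm [1]. In round $t\le T$, the learner selects an action $x_t$ and a query point $z_t\in U(x_t)$. It observes $f(z_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. The learner knows $T$, $\epsilon$ and $\sigma>0$.

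Let $\mathcal F_k(B)$ be the ball of radius $B$ in the reproducing kernel Hilbert space (RKHS) of a kernel $k$ on $D$. We write $\mathcal F_\nu(B)$ for the Matérn kernel with smoothness $\nu>0$ and length-scale $l$. Its spectral density is proportional to $(2\nu/l^2+\|\lambda\|_2^2)^{-\nu-p/2}$. The parameters $p,\epsilon,\sigma,\nu,l,B$ are fixed as $T$ grows, and $O^*(\cdot)$ hides polylogarithmic factors.

**Optimization goal.** Define the robust objective, its optimal value and the cumulative $\epsilon$-regret by
$$g(x)=\min_{z\in U(x)}f(z),\qquad v=\max_{x\in D}g(x),\qquad R_T=\sum_{t=1}^T\big(v-g(x_t)\big).$$
The analysis of StableOpt bounds exactly this sum. Let $x^*$ be a maximizer of $g$.

By [1, Theorem 2], finding $x$ with $v-g(x)\le\eta$ for every $f\in\mathcal F_\nu(B)$, with a small enough constant failure probability, takes $\Omega(\eta^{-2-p/\nu})$ queries. Reporting a uniformly random $x_t$ and using Markov's inequality shows that every algorithm satisfies
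$$\sup_{f\in\mathcal F_\nu(B)}\mathbb E R_T=\Omega\big(T^{\theta^*(\nu)}\big),\qquad\theta^*(\nu)=\frac{\nu+p}{2\nu+p}.\tag{1}$$
This is also the minimax exponent of the standard problem.

**Failure of classical methods.** Confidence-bound methods need valid error bars, and these cannot adapt to unknown smoothness [17]. A kernel that is too smooth may cause the best action to be discarded, while one that is too rough causes excessive exploration. Uniform sampling avoids the choice if only the final recommendation matters, but it has linear cumulative regret.

## 3 Proposed Algorithm and Theory

The *cells of level $j$* are the $2^{jp}$ dyadic cubes of side $2^{-j}$ that partition $D$. We say that $S\subseteq E$ *blocks* $E$ if every set $U(x)$ that meets $E$ also meets $S$. Thus, to confirm that all actions touching $E$ are poor, it suffices to confirm that $f$ is low on $S$.

**Lemma 1.** *There is $C_0=C_0(p,\epsilon)$ such that the following hold for every $E\subseteq D$ and $j\ge0$.*

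*(a) Some $S\subseteq E$ blocks $E$ and meets at most $C_02^{j(p-1)}$ cells of level $j$.*

*(b) Some $S'\subseteq E$ of at most $C_02^{j(p-1)}$ points is within distance $4^{-j}$ of every $U(x)$ that meets $E$.*

Part (a) saves one dimension and holds for every norm. Part (b) uses the curvature of the Euclidean ball. All proofs are in the supplementary material.

**Local fits.** Fix a failure probability $\xi\in(0,1)$, and put
$$q=\lceil\log T\rceil,\qquad m=\binom{q+p}{p},\qquad L=1+8m^2\sigma^2\log(2T/\xi).$$
To *measure* a point at accuracy $\tau\in(0,1]$ means to average $\lceil L/\tau^2\rceil$ fresh queries there.

The routine $\mathrm{Fit}(Z,j,\tau)$ treats each level-$j$ cell $Q$ that meets $Z$ separately. It takes a basis for the polynomials of degree at most $q$ restricted to $Q\cap Z$. It chooses one node in $Q\cap Z$ per basis function, so that the absolute interpolation determinant is at least half its supremum. It measures these nodes at accuracy $\tau$ and interpolates.

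**Estimation.** The routine $\mathrm{Estimate}(Z,n)$ computes $F_j=\mathrm{Fit}(Z,j,\tau_j)$ for every $j$ with $\tau_j:=\sqrt{2^{jp}/n}\le1$. It returns $F_j$ for the smallest $j$ such that
$$\sup_Z|F_j-F_{j'}|\le4\tau_{j'}\quad\text{for all computed }j'>j.\tag{2}$$

**Auditing.** The routine $\mathrm{Audit}(E,u,n,\Delta)$ tests the claim that actions touching $E$ have value at most about $u$. It takes the largest $j\le\log_2(2T)$ with $2^{j(p-1)}\le n\Delta^2$, and the corresponding sets $S,S'$ from Lemma 1. It computes $\mathrm{Fit}(S,j,\Delta)$ and measures each point of $S'$ at accuracy $\Delta$. It accepts if the fit on $S$ and the measurements on $S'$ are all at most $u+3\Delta$.

---

**Algorithm 1: AuditOpt**

**Input:** $T$, $\xi$, and an integer initial regret budget $H_0\in[2\sqrt T,2T]$.

For $H=H_0,2H_0,4H_0,\dots$, start a *run* with $A_0=D$. A run consists of *phases* $i=0,1,\dots$, each with the following steps.

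1. Set $\Delta_i=2^{-i}$, $n_i=H2^i$ and $Z_i=\bigcup_{x\in A_i}U(x)$. Every query in this phase lies in $Z_i$ and is made using an action in $A_i$.
2. Compute $\hat f_i=\mathrm{Estimate}(Z_i,n_i)$. Put $\hat g_i(x)=\inf_{U(x)}\hat f_i$ and $\hat v_i=\sup_{A_i}\hat g_i$.
3. For both $u=\hat v_i+\Delta_i$ and $u=\hat v_i-6\Delta_i$, call $\mathrm{Audit}(\{z\in Z_i:\hat f_i(z)<u\},u,n_i,\Delta_i)$.
4. If needed, make arbitrary queries until the phase has lasted $n_i$ rounds.
5. Abandon the run if an audit rejected, or if $\hat v_i+\Delta_i<\hat v_{i'}-\Delta_{i'}$ for some $i'<i$.
6. Otherwise set $A_{i+1}=\{x\in A_i:\hat g_i(x)\ge\hat v_i-6\Delta_i\}$.

Stop as soon as $T$ queries have been made.

---

The first audit checks that no active action is much better than it appears. The second checks the actions that are about to be discarded. The comparison in Step 5 detects that an earlier phase overestimated the optimal value.

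### 3.1 Upper bound on $\epsilon$-regret

Let $\omega_f$ be the modulus of continuity of $f$. Define the local approximation error
$$a_f(j)=\max_{Q\text{ of level }j}\ \inf_{\deg P\le q}\ \sup_Q|f-P|,$$
and set
$$\Phi=\min_{j\ge0}\Big\{\sqrt{T2^{jp}}+Ta_f(j)\Big\},\qquad
\Psi=T\min_{0\le j\le\log_2(2T)}\Big\{\frac{2^{j(p-1)}}{H_0}+\min\big(a_f(j),\omega_f(4^{-j})\big)\Big\}.$$
The quantity $\Phi$ is the usual regret bound for a learner that is told the best resolution for $f$. The quantity $\Psi$ accounts for features that the audits can miss.

**Theorem 1** (Upper Bound). *There is $C=C(p,\epsilon,\sigma)$ such that, for every continuous $f$ and $T\ge3$, AuditOpt satisfies*
$$R_T\le C(1+\|f\|_\infty)^2\log^C(T/\xi)\,\big(H_0+\Phi+\Psi\big)$$
*with probability at least $1-\xi$. If $p\le2$ and $H_0=\lceil2\sqrt T\rceil$, the last factor can be replaced by $\Phi$.*

For $\kappa\in[\frac12,1]$, write $\bar\nu=\max\{\nu,2\}$ and
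$$\theta_\kappa(\nu)=\max\Big\{\theta^*(\nu),\ \ \kappa,\ \ 1-\frac{\kappa\bar\nu}{\bar\nu+p-1}\Big\}.\tag{3}$$

**Theorem 2** (Simultaneous Rates). *Run AuditOpt with $\xi=1/T$ and $H_0=\lceil2T^\kappa\rceil$. Then, for all $\nu,l,B>0$,*
$$\sup_{f\in\mathcal F_\nu(B)}\mathbb ER_T=O^*\big(T^{\theta_\kappa(\nu)}\big).$$
*For the squared exponential kernel, the same algorithm has expected regret $O^*(T^\kappa)$.*

### 3.2 Lower bound on $\epsilon$-regret

Fix $l$ and $B$. Given any algorithm, possibly randomized and dependent on $T$, define its regret exponents by
$$\theta(\nu)=\limsup_{T\to\infty}\frac{\log\sup_{f\in\mathcal F_\nu(B)}\mathbb ER_T}{\log T}.$$

**Theorem 3** (Lower Bound). *For every algorithm, $\kappa:=\inf_{\nu>0}\theta(\nu)$ lies in $[\frac12,1]$, and $\theta(\nu)\ge\theta_\kappa(\nu)$ for all $\nu>0$.*

Hence the exponents of any algorithm are matched or improved, at all $\nu$ simultaneously, by AuditOpt with a suitable $H_0$.

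**Corollary 1** (Sharp Threshold).

*(a) For $p\le2$, AuditOpt with $\kappa=\frac12$ has regret $O^*(T^{\theta^*(\nu)})$ for all $\nu>0$.*

*(b) For $p\ge3$, AuditOpt with $\kappa=\frac{p+1}{p+4}$ has regret $O^*(T^{\theta^*(\nu)})$ for all $\nu\le\frac{3p}{p-2}$. No algorithm attains the exponent $\theta^*$ both at $\nu=2$ and at some $\nu>\frac{3p}{p-2}$.*

The freedom to query near the chosen action does not explain these results by itself. If that freedom is kept but actions are scored by $f$ instead of $g$, no algorithm is optimal for two values of $\nu$ (Appendix A.5).

## 4 Variations of AuditOpt

**Other distance functions.** As in [1], let $U(x)=\{z:d(x,z)\le\epsilon\}$ for a general function $d$. Assume that these sets are nonempty and that $g(x)=\inf_{U(x)}f$ has a maximizer. Say that $d$ has *blocking dimension at most $s\in[0,p]$* if Lemma 1(a) holds with $s$ in place of $p-1$.

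**Theorem 4.** *In this setting, run the audits with $s$ in place of $p-1$, and omit $S'$. Then the bound of Theorem 1 holds, with $C$ also depending on $C_0$, for*
$$\Psi=T\min_{0\le j\le\log_2(2T)}\big\{2^{js}/H_0+a_f(j)\big\}.$$
*If $s\le p/2$ and $H_0=\lceil2\sqrt T\rceil$, then $R_T=O^*(\Phi)$.*

Every norm has $s\le p-1$. Robust group identification [1] with finitely many groups has $s=0$, since one point per group suffices. The standard problem has $s=p$, which for $p=1$ recovers the exponents of [6].

**Arbitrary kernels.** Now let $D$ be finite. Suppose that $f\in\mathcal F_{k^*}(B)$, where $B$ is known and $k^*$ is an unknown member of a list of $N$ kernels with $k(z,z)\le1$. Let $\gamma_T(k)$ be the maximum information gain [4], that is, the maximum of $\frac12\log\det(I+\sigma^{-2}K_T)$ over kernel matrices $K_T$ of $T$ points.

**Theorem 5.** *With suitable subroutines, AuditOpt has the following guarantees with probability $1-\xi$. Here $O^*$ hides logarithms of $T,N,|D|$ and $1/\xi$.*

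*(a) If every $E\subseteq D$ is blocked by a subset of at most $\alpha$ points, then*
$$R_T=O^*\Big(N\sqrt{T(\gamma_T(k^*)+\alpha)}\Big).$$

*(b) If $D=\{0,\frac1T,\dots,1\}^p$ with $p\ge2$, the distance is Euclidean, and $f$ has a bounded Lipschitz constant, then*
$$R_T=O^*\Big(N\sqrt{T\gamma_T(k^*)}+N\,T^{\frac{p+1}{p+3}}\Big).$$

For $D\subseteq[0,1]$ with the usual distance, we have $\alpha\le2\lceil1/\epsilon\rceil$: divide $[0,1]$ into intervals of length at most $\epsilon$, and keep the extreme points of $E$ in each. On the line, selection among a fixed number of arbitrary kernels therefore attains the known-kernel bound up to logarithms.

## 5 Conclusion

Robust and standard GP optimization have the same minimax rates, but differ in what the learner must know to attain them. For Euclidean perturbations and Matérn kernels, we have determined the cost of unknown smoothness exactly at the level of exponents.

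We have not optimized the logarithmic factors or the computational cost. The constants grow as $\epsilon\to0$, and the transition to the standard problem when $\epsilon$ shrinks with $T$ remains open.

# Supplementary Material

## A Proofs of Theoretical Results

### A.1 Proof of Lemma 1 (blocking sets)

Write $w=2^{-j}$. Implied constants do not depend on $E$ or $j$.

**Part (a).** This argument works for any norm. Fix a finite $\frac14$-net of the unit sphere. Extend each net vector $e$ to a basis $e,e_2,\dots,e_p$ of unit vectors, and tile space by parallelepipeds with edges $\frac\epsilon2e,we_2,\dots,we_p$. Only $O(w^{-(p-1)})$ tiles meet $D$.

Call the $e$-coordinate of a point its height. In each tile, keep the points of $E$ whose height is within $5pw$ of the supremum of the heights of $E$ in that tile. These points form a set of diameter $O(w)$, so they meet $O(1)$ cells. Let $S$ consist of all points kept for all $e$, together with an $\frac\epsilon2$-net of $E$ having $O(1)$ points.

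Suppose that $z\in E\cap U(x)$. If $\|x-z\|<\epsilon/2$, a point of the latter net lies in $U(x)$. Otherwise choose $e$ within $\frac14$ of $e^\circ=(x-z)/\|x-z\|$. If $z$ was kept for this $e$, we are done. If not, its tile contains a kept point $z'=z+te+h$ with $4pw\le t\le\epsilon/2$ and $\|h\|\le pw\le t/4$. Then
$$\|x-z'\|\le\|x-z-te^\circ\|+t\|e^\circ-e\|+\|h\|\le\|x-z\|-t/2,$$
so $z'\in S\cap U(x)$.

**Part (b).** Split $E$ into $O(1)$ pieces, each contained in a ball of radius $\epsilon/8$. Fix a piece $F$, and let $\Sigma$ be the concentric sphere of radius $\epsilon/4$. Take a $\zeta$-net of $\Sigma$ with $\zeta=w\sqrt{\epsilon/24}$ and $O(w^{-(p-1)})$ points. For each net point, select a nearest point of the closure $\bar F$.

We claim that if $d:=\operatorname{dist}(x,F)\le\epsilon$, some selected point is within $\epsilon+w^2/2$ of $x$. If $d\le3\epsilon/4$, any selected point will do.

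Otherwise, let $z\in\bar F$ be nearest to $x$, and write $x=z+de$. The segment from $z$ to $x$ crosses $\Sigma$ at $y=z+te$, with $\epsilon/8\le t\le3\epsilon/8$. Thus $2\le d/t\le8$. Take a net point $y'$ within $\zeta$ of $y$, and let $z'=z+h$ be its selected point. The inequalities $\|x-z'\|\ge\|x-z\|$ and $\|y'-z'\|\le\|y'-z\|$ give
$$2d\langle e,h\rangle\le\|h\|^2\le2t\langle e,h\rangle+2\zeta\|h\|.$$
Combining the two sides yields $\|h\|^2\le\frac12\|h\|^2+2\zeta\|h\|$, so $\|h\|\le4\zeta$. The right inequality also yields $-2t\langle e,h\rangle\le2\zeta\|h\|-\|h\|^2\le\zeta^2$. Therefore
$$\|x-z'\|^2=d^2-2d\langle e,h\rangle+\|h\|^2\le\epsilon^2+24\zeta^2\le(\epsilon+w^2/2)^2,$$
as claimed.

Replace each selected point by a point of $F$ within $w^2/2$ of it, and let $S'$ collect these points over all pieces. If $U(x)$ meets $E$, some point of $S'$ is within $\epsilon+w^2$ of $x$. By convexity of $D$, that point is within $w^2$ of $U(x)$. ∎

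### A.2 A regret bound for general subroutines

Every phase that starts has $n_i\le2T$. This holds for the very first phase. In any later phase, $n_i$ is at most twice its value in the preceding phase, which was at most $T$ by Step 4. Consequently, there are $O(\log T)$ runs, each with $O(\log T)$ phases. Every audit has
$$n\le2T,\qquad n\Delta=H\ge H_0,\qquad n\Delta^2=H^2/n\ge2.\tag{4}$$

The next result holds for any perturbation sets and any subroutines. The algorithm does not know $\Lambda$ or $\Delta_*$.

**Proposition 1.** *Suppose that, for some $K\ge1$ and $\Lambda,\Delta_*\ge0$, the calls made by Algorithm 1 have the following properties.*

- *(P1) Each call makes at most $Kn$ queries.*
- *(P2) The output of $\mathrm{Estimate}(Z,n)$ is within $\Lambda/n$ of $f$ throughout $Z$.*
- *(P3) If $n\Delta\ge\Lambda$ and $f\le u+\Delta$ on $E$, the audit accepts.*
- *(P4) If $\Delta\ge\Delta_*$ and the audit accepts, then $g(x)\le u+5\Delta$ whenever $U(x)$ meets $E$.*

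*Then, for an absolute constant $C$,*
$$R_T\le C(1+\|f\|_\infty)\big(K(H_0+\Lambda)\log^2T+T\Delta_*\big).$$

*Proof.* We may assume $\Delta_*\le1$, since $R_T\le2\|f\|_\infty T$.

**Bounding the budget.** Consider a run with $H\ge\Lambda$. By (P2), $|\hat f_i-f|\le\Delta_i$ on $Z_i$, and so $|\hat g_i-g|\le\Delta_i$ on $A_i$. If $x^*\in A_i$, then $|\hat v_i-v|\le\Delta_i$ and $\hat g_i(x^*)\ge\hat v_i-2\Delta_i$. By induction, $x^*$ is never discarded, and
$$\hat v_i+\Delta_i\ge v\ge\hat v_{i'}-\Delta_{i'}\qquad(i'<i).$$
On each audited set we have $f\le u+\Delta_i$, so the audits accept by (P3). This run is never abandoned. All budgets used therefore satisfy
$$H\le\max\{H_0,2\Lambda\}.\tag{5}$$

**Bounding the regret of active actions.** Now consider any run, including one with $H<\Lambda$. Suppose that phases $0,\dots,i$ have passed their checks. Let $i'\le i$ satisfy $\Delta_{i'}\ge\Delta_*$.

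For every $x\in A_{i'}$, the set $U(x)$ meets the first audited set. If $x$ is discarded in that phase, $U(x)$ also meets the second. Thus (P4) gives
$$g(x)\le\hat v_{i'}+6\Delta_{i'}\quad(x\in A_{i'}),\qquad\quad g(x)\le\hat v_{i'}-\Delta_{i'}\quad(x\in A_{i'}\setminus A_{i'+1}).\tag{6}$$

Let $i_*$ be the largest such $i'$, so that $\Delta_{i_*}\le\max\{\Delta_i,2\Delta_*\}$. If $x^*$ was discarded in a phase $i'<i_*$, then (6) and the check in Step 5 give
$$v\le\hat v_{i'}-\Delta_{i'}\le\hat v_i+\Delta_i.$$
Otherwise $x^*\in A_{i_*}$, and they give
$$v\le\hat v_{i_*}+6\Delta_{i_*}\le\hat v_i+\Delta_i+7\Delta_{i_*}.$$
In both cases, $v\le\hat v_i+8\Delta_i+14\Delta_*$.

By (P2) and Step 6, every $x\in A_{i+1}$ has $g(x)\ge\hat v_i-6\Delta_i-\Lambda/n_i$. Hence
$$v-g(x)\le\frac{14H+\Lambda}{n_i}+14\Delta_*\qquad(x\in A_{i+1}).\tag{7}$$

**Summing over phases.** Phase $i+1$ lasts at most $3Kn_{i+1}=6Kn_i$ rounds. The first term of (7) therefore contributes at most $6K(14H+\Lambda)$ per phase. The second contributes at most $14T\Delta_*$ in total. Phase $0$ of a run costs at most $6KH\|f\|_\infty$. Summing over the $O(\log^2T)$ phases and using (5) proves the claim. ∎

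### A.3 Proof of Theorem 1 (upper bound)

Write $s=p-1$. Given the past, a measurement at accuracy $\tau$ errs by more than $\tau/(2m)$ with probability at most $2\exp(-L/(8m^2\sigma^2))\le\xi/T$. There are at most $T$ measurements. We work on the event, of probability at least $1-\xi$, that none errs by this much.

**Local fits.** By Cramer's rule and the choice of nodes, the Lagrange functions of a cell are bounded by $2$ in absolute value on $Q\cap Z$. There are at most $m$ of them, and they reproduce polynomials of degree at most $q$. Hence
$$\sup_Z|\mathrm{Fit}(Z,j,\tau)-f|\le\tau+b_j,\qquad b_j:=(2m+1)a_f(j).\tag{8}$$
The sequence $b_j$ is nonincreasing, and $b_0\le3m\|f\|_\infty$.

**Property (P1).** A fit uses at most $2mL/\tau^2$ queries per cell. Each of the $O(\log T)$ fits in Estimate thus costs at most $2mLn$. By Lemma 1, an audit costs at most $4C_0mLn$. We can take $K=O(mL\log T)$.

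**Property (P2).** Let $j^\circ$ be the first computed level with $b_j\le\tau_j$, or the last computed level if there is none. By (8), $j^\circ$ satisfies (2). The selected level is therefore at most $j^\circ$, and the returned estimate has error at most $5\tau_{j^\circ}+b_{j^\circ}$. We compare this with an arbitrary level $j\ge0$.

- If $j<j^\circ$, then $\tau_{j^\circ}=2^{p/2}\tau_{j^\circ-1}<2^{p/2}b_{j^\circ-1}$. The error is at most $6\cdot2^{p/2}b_j$.
- If $j\ge j^\circ$ and $b_{j^\circ}\le\tau_{j^\circ}$, the error is at most $6\tau_j$.
- Otherwise $j^\circ$ is the last computed level, so $\tau_j\ge\tau_{j^\circ}>2^{-p/2}$. The error is at most $6b_0\le6\cdot2^{p/2}b_0\tau_j$.

In all cases the error is $O\big(m(1+\|f\|_\infty)(\tau_j+a_f(j))\big)$. Let $j_1$ attain the minimum in $\Phi$. Since $n\le2T$, (P2) holds with
$$\Lambda=C_1m(1+\|f\|_\infty)\Phi$$
for a constant $C_1=C_1(p)$. We take $C_1$ large enough that also $\Lambda^2\ge2T2^{j_1p}$ and $\Lambda\ge2Tb_{j_1}$.

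**Property (P3).** If $n\Delta\ge\Lambda$, then
$$2T\ge n\Delta^2\ge\frac{\Lambda^2}{2T}\ge2^{j_1p}\ge2^{j_1s},\qquad\Delta\ge\frac{\Lambda}{2T}\ge b_{j_1}.$$
The audit therefore uses a level $j\ge j_1$, at which $b_j\le\Delta$. If $f\le u+\Delta$ on $E$, then (8) shows that every tested value is at most $u+3\Delta$.

**Property (P4).** Let $j_2$ attain the minimum in $\Psi$, and set
$$\Delta_*=\max\big\{2^{j_2s}/H_0,\ \min(b_{j_2},\omega_f(4^{-j_2}))\big\}\le3m\Psi/T.$$
If $\Delta\ge\Delta_*$, then $n\Delta^2\ge H_0\Delta\ge2^{j_2s}$ by (4). The audit uses a level $j\ge j_2$, so either $b_j\le\Delta$ or $\omega_f(4^{-j})\le\Delta$.

Suppose that it accepts and that $U(x)$ meets $E$. In the first case, a point $z\in S\cap U(x)$ gives $g(x)\le f(z)\le u+5\Delta$ by (8). In the second case, some $z\in S'$ is within $4^{-j}$ of $U(x)$, and $g(x)\le f(z)+\Delta\le u+5\Delta$.

Proposition 1 now gives the stated bound.

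Finally, suppose that $2s\le p$, which here means $p\le2$, and let $H_0=\lceil2\sqrt T\rceil\le3\Phi$. If $j_1\le\log_2(2T)$, then $T2^{j_1s}/H_0\le\sqrt{T2^{j_1p}}$, and so $\Psi\le\Phi$. Otherwise $\Phi\ge T$ and the claim is trivial. ∎

### A.4 Proof of Theorem 2 (simultaneous rates)

Let $\pi$ be the spectral probability measure of the kernel. Each $f\in\mathcal F_k(B)$ has a representation
$$f(z)=\int e^{\mathrm i\langle\lambda,z\rangle}\varphi(\lambda)\,d\pi(\lambda),\qquad\|\varphi\|_{L^2(\pi)}\le B.$$
In particular, $\|f\|_\infty\le B$.

The remainder of $e^{\mathrm iy}$ after its Taylor polynomial of degree $r$ is at most $2\min\{|y|^r,|y|^{r+1}\}$. Consider the Matérn kernel and an integer $0\le r<\nu$. By Cauchy–Schwarz, the corresponding remainder of $f$ at distance $h\le\sqrt p$ is at most
$$2B\Big(\int\min\big\{(h\|\lambda\|)^{2r},(h\|\lambda\|)^{2r+2}\big\}\,d\pi\Big)^{1/2}
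=O\Big(h^{\min\{\nu,r+1\}}\sqrt{\log(2+1/h)}\Big).$$
The last step splits the integral at $\|\lambda\|=1/h$.

Taking $r=\lceil\nu\rceil-1$, which is at most $q$ for large $T$, and then $r=0$, we get
$$a_f(j)=O\big(2^{-j\nu}\sqrt{j+1}\big),\qquad\omega_f(4^{-j})=O\big(2^{-2j\min\{\nu,1\}}\sqrt{j+1}\big).$$
Choosing $2^j\asymp T^{1/(2\nu+p)}$ gives $\Phi=O^*(T^{\theta^*(\nu)})$. For $p\le2$, the same choice gives the same bound on $\Psi$.

For $p\ge3$, put $\tilde\nu=\max\{\nu,2\min(\nu,1)\}$ and choose $2^j\asymp T^{\kappa/(\tilde\nu+p-1)}$. Then
$$\Psi=O^*\big(T^{1-\kappa\tilde\nu/(\tilde\nu+p-1)}\big).$$
If $\nu\ge1$, then $\tilde\nu=\bar\nu$, and this is the third exponent in (3). If $\nu<1$, then $\tilde\nu=2\nu$, and the exponent is at most $\theta^*(\nu)$ because $\kappa\ge\frac12$. The failure event adds at most $2B$ to the expected regret.

For the squared exponential kernel, $\pi$ is Gaussian. The remainder bound $|y|^{q+1}/(q+1)!$ gives $a_f(0)\le B(C/\sqrt q)^{q+1}=O(1/T)$. Taking $j=0$ yields $\Phi+\Psi=O(\sqrt T)$. ∎

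### A.5 Proof of Theorem 3 (lower bound)

Write $\mathbb E_k$ for expectation when the function is $f_k$.

**Lemma 2.** *Suppose that $f_0,\dots,f_M$, a set $W\subseteq D$ and $\eta>0$ satisfy the following conditions.*

1. *The differences $f_k-f_0$ are bounded by $5\eta$ in absolute value and are nonzero on disjoint sets. No action outside $W$ can query these sets.*
2. *Under $f_0$, every action in $W$ has regret at least $\eta$.*
3. *Under each $f_k$ with $k\ge1$, every action outside $W$ has regret at least $\eta$.*

*If $\mathbb E_0R_T\le\min\{\eta T/4,\ \sigma^2M/(100\eta)\}$, then $\mathbb E_kR_T\ge\eta T/2$ for some $k\ge1$.*

*Proof.* Let $N_W$ count the rounds with $x_t\in W$, and let $N_k$ count the queries at which $f_k\ne f_0$. Then
$$\sum_k\mathbb E_0N_k\le\mathbb E_0N_W\le\mathbb E_0R_T/\eta.$$
Some $k$ therefore has $\mathbb E_0N_k\le\sigma^2/(100\eta^2)$. By the chain rule, the KL divergence from the law of the history under $f_0$ to that under $f_k$ is at most $25\eta^2\mathbb E_0N_k/(2\sigma^2)\le\frac18$. Pinsker's inequality bounds their total variation distance by $\frac14$. Thus $\mathbb E_kN_W\le\mathbb E_0N_W+T/4\le T/2$, and condition 3 gives the result. ∎

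**The base function.** Fix $\nu,\nu'>0$ and put $\chi=\frac12-\epsilon$. For $0<\delta<\chi/2$, define
$$f_0(z)=c_0(z_1-c)^2,\qquad c=\tfrac12-\delta.$$
Polynomials on $D$ are restrictions of smooth compactly supported functions, so they belong to every Matérn RKHS. We can thus fix $c_0>0$, independently of $\delta$, so that $f_0\in\mathcal F_\nu(B/2)\cap\mathcal F_{\nu'}(B)$.

The optimal robust value is $v_0=c_0(\chi+\delta)^2$, attained on the face $x_1=1$. Let $W=\{x:x_1-\epsilon\le c\}$. Every action in $W$ has robust value at most $u_0=c_0(\chi-\delta)^2$. Condition 2 therefore holds with
$$\eta=v_0-u_0=4c_0\chi\delta.$$

**The alternatives.** Let $\psi:\mathbb R^p\to[0,1]$ be smooth, equal to $1$ on the ball of radius $\frac12$, and supported in the open unit ball. Fourier scaling shows that $\psi(\cdot/w)$ has Matérn-$\nu$ norm $O(w^{-\nu})$ for $w\le1$.

Put $w=C_2\eta^{1/\bar\nu}$ for a large constant $C_2$. Choose $M\ge(2w)^{-(p-1)}$ points $y_k\in[0,1]^{p-1}$ at mutual distance at least $2w$; for $p=1$, take $M=1$. Define
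$$f_k(z)=f_0(z)+2\eta\,\psi\Big(\frac{z-(\epsilon,y_k)}{w}\Big).$$
Since $\bar\nu\ge\nu$, we have $f_k\in\mathcal F_\nu(B)$ for large $C_2$ and small $\eta$. For small $\eta$, the bumps also lie in $\{z_1<c\}$, which gives condition 1.

Consider the action $(0,y_k)$ and a point $z=(\epsilon,y_k)+h$ in its perturbation set. The ball constraint reads $\|h\|^2\le-2\epsilon h_1$, so $-h_1\ge\|h\|^2$. Hence
$$f_0(z)=c_0(\chi-\delta-h_1)^2\ge u_0+c_0\chi\|h\|^2.$$
If $\|h\|\le w/2$, the bump gives $f_k(z)\ge u_0+2\eta$. If $\|h\|>w/2$, the display gives the same bound for large $C_2$, because $\bar\nu\ge2$.

The optimal value under $f_k$ is thus at least $v_0+\eta$. Actions outside $W$ keep their values under $f_0$, which are at most $v_0$. This proves condition 3.

**The exponents.** By (1) and the bound $R_T\le2BT$, we have $\kappa\in[\frac12,1]$ and $\theta(\nu)\ge\max\{\theta^*(\nu),\kappa\}$.

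Fix $\vartheta>\theta(\nu')$, and choose $\delta$ so that
$$\eta=c_1T^{-\vartheta\bar\nu/(\bar\nu+p-1)}.$$
For a small constant $c_1$ and all large $T$, we have $\mathbb E_0R_T\le T^\vartheta\le\sigma^2M/(100\eta)$. By Lemma 2, either $\mathbb E_0R_T>\eta T/4$ or some $\mathbb E_kR_T\ge\eta T/2$. Letting $\vartheta\downarrow\theta(\nu')$ gives
$$\max\{\theta(\nu),\theta(\nu')\}\ge1-\frac{\theta(\nu')\,\bar\nu}{\bar\nu+p-1}.\tag{9}$$
Now let $\theta(\nu')$ approach its infimum $\kappa\le\theta(\nu)$. This yields the third term of (3). ∎

**The non-robust objective.** Suppose instead that actions are scored by $f$. Apply Lemma 2 with $f_0(z)=4\eta z_1$ and $W=\{x_1\le\frac34\}$. Use $M\asymp\eta^{-p/\nu}$ bumps of height $5\eta$ and width $C_2\eta^{1/\nu}$ inside $\{z_1<\frac14\}$. The same calculation gives (9) with right-hand side $1-\theta(\nu')\nu/(\nu+p)$. If $\nu<\nu'$ and $\theta(\nu')=\theta^*(\nu')$, this exceeds $\theta^*(\nu)$. So the two minimax exponents cannot both be attained.

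### A.6 Proof of Corollary 1

The third term of (3) is at most $\theta^*(\nu)$ exactly when
$$\kappa\ge\kappa(\nu):=\begin{cases}\dfrac{\nu(p+1)}{2(2\nu+p)},&\nu\le2,\\[2mm]\dfrac{\nu+p-1}{2\nu+p},&\nu\ge2.\end{cases}$$
For $p\le2$, we have $\kappa(\nu)\le\frac12<\theta^*(\nu)$ for all $\nu$, which proves (a).

For $p\ge3$, the maximum of $\kappa(\nu)$ is $\kappa(2)=\frac{p+1}{p+4}$. Moreover, $\theta^*(\nu)\ge\frac{p+1}{p+4}$ exactly when $\nu(p-2)\le3p$. This proves the first claim in (b). An algorithm attaining $\theta^*$ at a larger $\nu$ has $\inf\theta<\kappa(2)$, so Theorem 3 gives $\theta(2)>\theta^*(2)$. ∎

## B Details on Variations from Section 4

**Proof of Theorem 4.** Appendix A.3 was written for a general $s\le p$. Without $S'$, it applies unchanged after deleting the alternative involving $\omega_f$ from $\Delta_*$ and from the proof of (P4). ∎

**Proof of Theorem 5.** We construct subroutines for Proposition 1. Measurements are defined as before, with $m=1$ and with $\xi/2$ in place of $\xi$.

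For each kernel $k$, $\mathrm{Estimate}(Z,n)$ starts afresh and makes $n$ queries, each maximizing the current GP posterior variance over $Z$. Let $\mu_k$ and $\sigma_k$ be the resulting posterior mean and standard deviation. Put
$$\beta=B+\sqrt{2\log(4T|D|/\xi)},\qquad e_k=\beta\max_Z\sigma_k.$$

We use two known facts. First, the posterior variances at the queried points sum to at most $2\gamma_n(k)/\log(1+\sigma^{-2})$ [4, Lemmas 5.3 and 5.4]. Hence $e_k=O(\beta\sqrt{\gamma_T(k)/n})$ in every completed call.

Second, suppose that $f\in\mathcal F_k(B)$ and that the queries do not depend on their noise. Then each fixed $z$ satisfies
$$|f(z)-\mu_k(z)|\le\big(B+\sqrt{2\log(2/\delta)}\big)\sigma_k(z)$$
with probability at least $1-\delta$ [18, Theorem 1]. Conditioning on the start of each call and taking a union bound, we get $\sup_Z|f-\mu_{k^*}|\le e_{k^*}$ in all calls, with probability at least $1-\xi/2$.

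Next, suppose that two remaining kernels have
$$|\mu_k(z)-\mu_{k'}(z)|>e_k+e_{k'}+2n^{-1/2}$$
at some $z\in Z$. Measure $z$ at accuracy $n^{-1/2}$, and remove every kernel $k$ whose prediction differs from the measurement by more than $e_k+n^{-1/2}$. This removes at least one kernel and never removes $k^*$.

When no such pair remains, return $\mu_k$ for the remaining kernel with the smallest $e_k$. Its error is at most $3e_{k^*}+2n^{-1/2}$. Thus Estimate satisfies (P1) with $K=O(NL)$, and (P2) with $\Lambda=O^*\big(\sqrt{T(1+\gamma_T(k^*))}\big)$.

For (a), we may assume $\alpha\le T$, and we take $H_0=\lceil2\sqrt{\alpha T}\rceil$. The audit measures a blocking set of at most $\alpha$ points at accuracy $\Delta$, and accepts if all values are at most $u+3\Delta$. By (4), $n\Delta^2\ge\alpha$, which gives (P1). Properties (P3) and (P4) hold with $\Delta_*=0$.

For (b), take $H_0=\lceil2T^{(p+1)/(p+3)}\rceil$, and use the audit of Section 3 with only the set $S'$. Properties (P1) and (P3) are immediate. Rounding a point of the ball around $x$ coordinatewise toward $x$ gives a grid point of that ball within distance $\sqrt p/T$. So (P4) holds whenever $\Delta$ is at least the Lipschitz constant times $4^{-j}+\sqrt p/T$.

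The audit level satisfies $4^{-j}\le4(H_0\Delta)^{-2/(p-1)}$. We can therefore take $\Delta_*=O(H_0^{-2/(p+1)})$, for which $T\Delta_*=O(T^{(p+1)/(p+3)})$. Proposition 1 gives both claims. ∎
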